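\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Accurate singular values of Cauchy matrices with real or unimodular nodes in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm which computes all singular values of an $n\times n$ Cauchy matrix $[a_ib_j/(x_i-y_j)]$, however small, with relative error $2^{-L}$ in $nL^{O(1)}$ bit operations. The nodes must be distinct and lie on the real line or the unit circle. The parameter $L$ bounds $\log_2 n$, the logarithms of the size and inverse separation of the nodes, and the length of the exponents of the weights. The condition number of the matrix does not enter the cost. The earlier algorithms with this accuracy that we know of take cubic time. Each pair of singular vectors can be computed separately in $nL^{O(1)}$ operations, and the vectors are numerically orthogonal without any assumption on gaps. Under corresponding assumptions, the results apply to Vandermonde matrices, to Hankel and Toeplitz moment matrices given by nodes and weights, and to invariant subspaces of arrowhead matrices.
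\end{abstract}

\section{Introduction and Preliminaries}

This paper concerns the singular value decomposition (SVD) of an $m\times n$ Cauchy matrix
\begin{equation}\label{C}
C=\left[\frac{a_ib_j}{x_i-y_j}\right],
\end{equation}
given by its \emph{nodes} $x_i,y_j$ and its complex \emph{weights} $a_i,b_j$. The Hilbert matrix has this form. So do blocks of the eigenvector matrix of an arrowhead matrix and, after a Fourier transform, Vandermonde matrices. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of such matrices often decay exponentially, and we want all of them with small relative error.

By transposing, we may take $m\ge n$. Put $N=m+n$, and let $z_1,\dots,z_N$ be the list of all nodes. Throughout, \emph{every node is real or lies on the unit circle}, and $L\ge2$ is an integer such that
\begin{equation}\label{ass}
N\le2^L,\qquad |z_l|\le2^L,\qquad |z_l-z_k|\ge2^{-L}\ \ (l\ne k),\qquad
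2^{-2^L}\le|a_i|,|b_j|\le2^{2^L}.
\end{equation}
The two sets of nodes may interleave in any way. A node is supplied as a real number or through its argument in $[0,2\pi)$. We list the real nodes first, in increasing order, and then the others by increasing argument.

The algorithms read only $L^{O(1)}$ digits of each datum, but all error bounds refer to the exact matrix $C$. We count bit operations on a random access machine, and write
\[
\eps=2^{-L},\qquad \Ot(N)=NL^{O(1)} .
\]
Implied constants are absolute, $\|\cdot\|$ is the 2-norm, and $\log$ is the natural logarithm.

\begin{theorem}\label{T1}
Let $C$ have real or unimodular nodes and satisfy \eqref{ass}. A deterministic algorithm computes, in a total of $\Ot(N)$ bit operations, numbers $\tilde\sigma_1,\dots,\tilde\sigma_n$ such that
\begin{equation}\label{rel}
|\tilde\sigma_j-\sigma_j|\le\eps\,\sigma_j,\qquad j=1,\dots,n.
\end{equation}
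\end{theorem}

\begin{theorem}\label{T2}
Under the same assumptions there is an exact factorization
\[
C=U\diag(\tilde\sigma_1,\dots,\tilde\sigma_n)V^*,\qquad V^*V=I,\qquad\|U^*U-I\|\le\eps,
\]
which satisfies \eqref{rel} and has the following property. For any $j$, the number $\tilde\sigma_j$ and approximations within $\eps$ to the $j$-th columns of $U$ and $V$ can be computed deterministically in $\Ot(N)$ bit operations, without the other columns. If
\[
\gamma_j=\min\Big\{1,\ \min_{i\ne j}|\sigma_i-\sigma_j|/\sigma_j\Big\}
\]
is positive, these columns are within $\eps/\gamma_j$ of an exact pair of singular vectors.
\end{theorem}

For a square matrix, then, the singular values cost $\Ot(n)$ and the whole SVD costs $\Ot(n^2)$. Both bounds match the size of the output up to a power of $L$. This power is large and we have not tried to reduce it. The working precision is $L^{O(1)}$ bits, and the bounds for the vectors are normwise.

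Demmel, Gu, Eisenstat, Slapni\v car, Veseli\'c and Drma\v c \cite{DGESVD} and Demmel \cite{Dem} showed how to compute the SVD of \eqref{C} with high relative accuracy. They perform Gaussian elimination with complete pivoting on the nodes and weights, and then apply a Jacobi-type method to the factors. Koev \cite{Koev} treats totally nonnegative matrices, and Drma\v c \cite{Drm} treats factored Hankel matrices. These methods run in standard precision and need no bound on the separation of the nodes, but they take $O(n^3)$ operations. Haut and Beylkin \cite{HB} reduce the cost of a related con-eigenvalue problem when only the values above a cutoff are wanted.

Nearly linear complexity is known for the eigenvalues of Hermitian tridiagonal and rank-structured matrices \cite{GE,VXCB,OX,Sob}, with errors that are small compared with the norm. For the Hilbert matrix, such a guarantee says nothing about the smallest eigenvalue unless the precision is proportional to $n$.

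Our starting point is the arrowhead algorithm of Jakov\v cevi\'c Stor, Slapni\v car and Barlow \cite{JSB}. For each eigenvalue they form, accurately and from the original data, a structured shifted inverse in which that eigenvalue is visible to a normwise method. We do this for Cauchy matrices by inverting a suitable block of $C$, and two difficulties arise. First, the block has to be found without running the elimination. We obtain it from an electrostatic equilibrium problem, which Newton's method solves in $L^{O(1)}$ steps because of a maximum principle. Second, treating each singular value separately takes quadratic time. We therefore split the spectrum recursively into smaller Cauchy problems, each with two well-conditioned, rank-structured inner products.

Section 2 describes the basic algorithm for one shift, and Section 3 analyzes its parts. Section 4 contains the algorithm for the whole spectrum. Examples and applications follow in Sections 5 and 6. All theorems are proved in Appendix A.

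\section{Basic shift-and-invert algorithm}

A \emph{pivot} is a set $\mathcal I$ of rows together with a set $\mathcal J$ of columns of the same size $k\ge0$. Writing these rows and columns first, we define
\[
C=\begin{bmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{bmatrix},\qquad
P=C_{21}C_{11}^{-1},\qquad Q=C_{11}^{-1}C_{12},\qquad S=C_{22}-PC_{12}.
\]
Empty blocks have norm zero. Let $f(z)=\prod_{i\in\mathcal I}(z-x_i)/\prod_{j\in\mathcal J}(z-y_j)$ and
\begin{equation}\label{gen}
\alpha_i=\begin{cases}a_if(x_i),&i\notin\mathcal I,\\ 1/(a_if'(x_i)),&i\in\mathcal I,\end{cases}
\qquad
\beta_j=\begin{cases}b_j/f(y_j),&j\notin\mathcal J,\\ 1/(b_j\,(1/f)'(y_j)),&j\in\mathcal J.\end{cases}
\end{equation}
The following classical formulas show that all four blocks are again Cauchy matrices.

\begin{theorem}\label{T3}
The block $C_{11}$ is invertible. For $i\notin\mathcal I$, $i'\in\mathcal I$, $j\notin\mathcal J$ and $j'\in\mathcal J$,
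\[
P_{ii'}=\frac{\alpha_i\alpha_{i'}}{x_i-x_{i'}},\qquad
Q_{j'j}=\frac{\beta_{j'}\beta_j}{y_j-y_{j'}},\qquad
S_{ij}=\frac{\alpha_i\beta_j}{x_i-y_j},\qquad
(C_{11}^{-1})_{j'i'}=\frac{\beta_{j'}\alpha_{i'}}{y_{j'}-x_{i'}}.
\]
\end{theorem}

We call the pivot \emph{$K$-balanced at the shift} $\tau>0$ if
\begin{equation}\label{bal}
\|P\|,\quad\|Q\|,\quad\|S\|/\tau,\quad\tau\|C_{11}^{-1}\|\ \le\ K.
\end{equation}
Pivots of this kind are known from maximum volume elimination \cite{SG}. They provide a bounded basis of the graph of $C/\tau$, as in \cite{MP}. Namely, let
\[
E=\begin{bmatrix}I&0\\P&S/\tau\end{bmatrix},\qquad
F=\begin{bmatrix}\tau C_{11}^{-1}&-Q\\0&I\end{bmatrix},\qquad B=E^*E+F^*F.
\]
The identity blocks give $B\succeq I$. Also $CF=\tau E$, so $B=F^*(I+C^*C/\tau^2)F$. Hence
\begin{equation}\label{R}
R:=\tau^2(C^*C+\tau^2I)^{-1}=FB^{-1}F^*,\qquad CR=\tau EB^{-1}F^*.
\end{equation}
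The factors $E$, $F$ and $B^{-1}$ have norm $O(1+K)$, whatever the condition number of $C$. The eigenvalues of $R$ are $1/(1+\sigma_j^2/\tau^2)$. A small absolute error in $R$ therefore causes only a small relative error in the singular values comparable with $\tau$.

\begin{algo}[\emph{csvd\_basic}: the $j$-th singular vectors, given $\tilde\sigma_j$ and a comparable shift $\tau$]\label{A1}\
\begin{enumerate}
\item Find a balanced pivot at $\tau$ by Algorithm \ref{A2}.
\item Form $R$ and $CR/\tau$ from \eqref{R}, in the format of Section 3.1.
\item Compute a unit eigenvector $v$ for the $j$-th smallest eigenvalue of $R$ by Theorem \ref{T4}(e).
\item Return $v$ and $u=(1+\tilde\sigma_j^2/\tau^2)\,\tilde\sigma_j^{-1}CRv$.
\end{enumerate}
\end{algo}

It remains to choose the pivot. The function $-\log|f|$ is the potential of charges $+1$ at the selected nodes $x_i$ and $-1$ at the selected nodes $y_j$. We first allow fractional charges. This gives a smoothed, finite form of the constrained equilibrium problems used in asymptotic analysis by Rakhmanov \cite{Rak} and, with signed charges, by Beckermann and Gryson \cite{BG}. See \cite{SU} for recent estimates of condition numbers by potentials.

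Let $s_l=1$ if $z_l$ is a row node and $s_l=-1$ if it is a column node. Let $h_l$ be the logarithm of the modulus of its weight, minus $\frac12\log\tau$. Put
\[
\delta=2^{-L},\qquad\rho=\frac{\delta}{4N},\qquad g=\log\frac1\rho,\qquad
G^0_{lk}=\log\frac1{\max\{|z_l-z_k|,\rho\}},
\]
so that $|G^0_{lk}|\le g$. Choose an integer $g_0\ge8(\|h\|_\infty+Ng+\log 8N)$, at most twice this bound, and set
\[
G_{lk}=g_0+G^0_{lk},\qquad H_{lk}=s_lG_{lk}s_k.
\]
The constant $g_0$ penalizes a nonzero total charge. Let $\chi(\xi)=1/(1+e^{-\xi})$, applied to vectors by components. We solve
\begin{equation}\label{eq}
\Phi_t(\xi):=\xi-t\,(h-H\chi(\xi))=0
\end{equation}
at $t=1$, by continuation in $t$. The fractional charges are $s_l\chi(\xi_l)$.

\begin{algo}[\emph{pivot}]\label{A2}
Let $\ell=\lceil\log(200Ng_0)\rceil$ and $\theta=1/(100\ell)$, and let
\[
\Pi(\xi)_l=\xi_l+\theta\sign(\xi_l)\max\{|\xi_l|-\ell,0\}.
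\]
\begin{enumerate}
\item Set $\xi=0$. Let $t$ be the largest integer power of $1+\theta$ not exceeding $1/(100Ng_0)$.
\item While $t<1$, replace $t$ by $(1+\theta)t$ and $\xi$ by $\Pi(\xi)$, and take one Newton step for $\Phi_t$.
\item Take $O(L)$ further Newton steps for $\Phi_1$.
\item Set $\tilde q_l=0$ if $\xi_l<-\log8N$, set $\tilde q_l=s_l$ if $\xi_l>\log8N$, and set $\tilde q_l=s_l\chi(\xi_l)$ otherwise.
\item Set $\hat q_l=\lfloor\frac12+\sum_{k\le l}\tilde q_k\rfloor-\lfloor\frac12+\sum_{k<l}\tilde q_k\rfloor$. Select the nodes with $\hat q_l\ne0$.
\end{enumerate}
\end{algo}

\section{Accuracy and cost of the algorithm}

\subsection{Hierarchical matrices}

Repeated halving of the list of nodes gives a binary tree of \emph{clusters}, of depth at most $L$. The rows of every matrix below are labelled by distinct nodes, and so are its columns. For example, the columns of $E$ and $F$ are labelled by the selected row nodes and the unselected column nodes. If only some nodes occur, we keep the same tree and omit the empty clusters.

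A matrix is \emph{hierarchical of rank $r$} if each block between two sibling clusters is stored as $XY^*$, where $X$ and $Y$ have at most $r$ columns. Entries whose row and column labels agree are stored directly. The matrix is \emph{$p$-small} if $r\le p$ and all stored numbers have at most $p$ binary digits on each side of the point.

Cutting the list of nodes into an initial and a final part partitions a matrix into four blocks. Its \emph{cut rank} is the largest rank of an off-diagonal block, over all such cuts. A hierarchical matrix of rank $r$ has cut rank at most $Lr$, since at most $L$ clusters straddle a cut. The identities
\[
(AB)_{12}=A_{11}B_{12}+A_{12}B_{22},\qquad (A^{-1})_{12}=-A_{11}^{-1}A_{12}(A^{-1})_{22}
\]
show that cut ranks at most add under multiplication, and do not increase when a positive definite matrix is inverted.

The next theorem collects known techniques in the form that we need: multipole expansions \cite{GR}, hierarchical arithmetic \cite{Hac}, and divide-and-conquer \cite{GE,VXCB}.

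\begin{theorem}\label{T4}
Let $p\ge L$. Each task below takes $N'p^{O(1)}$ bit operations, where $N'$ is the number of labels involved. Input matrices are $p$-small, and output matrices are $p^{O(1)}$-small.
\begin{itemize}
\item[(a)] Approximate $[u_lv_k\,\psi(z_l-z_k)]$ within $2^{-p}$, where $|u_l|,|v_k|\le2^p$ and $\psi(z)$ is $1/z$, $1/z^2$, $\log|z|$ or $\log z$. Here $\psi(0):=0$, and the algorithm may choose the branch of $\log z$ in each entry.
\item[(b)] Form a sum, a product, or a product with a vector of $O(p)$-digit numbers, exactly.
\item[(c)] Approximate $A^{-1}$ within $2^{-p}$, for Hermitian $A\succeq2^{-p}I$.
\item[(d)] Given $r$ and $2^{-p}\le\eta<1$, truncate $A$ to hierarchical rank $r$, using numbers with $O(L+\log((2+\|A\|)/\eta))$ digits. If $A$ is within $e$ of a matrix of cut rank at most $r$, the truncation changes $A$ by at most $Le+\eta$.
\item[(e)] For Hermitian $A$, compute a real diagonal $\Lambda$ such that $\|A-\hat V\Lambda\hat V^*\|\le2^{-p}$ for a unitary $\hat V$, and compute any requested column of this $\hat V$ within $2^{-p}$.
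\end{itemize}
\end{theorem}

Part (a) applies to any Cauchy matrix on our nodes whose norm is at most $2^p$. Indeed, all products of a row weight and a column weight are then at most $2^{p+L+1}$, and a common factor can be moved from one set of weights to the other. Approximations of Hermitian matrices are always kept Hermitian.

\subsection{Quality of the pivot}

Algorithm \ref{A2} needs few steps because of the following maximum principle. It holds uniformly over all diagonal scalings.

\begin{theorem}\label{T5}
We have $H\succeq I$. For every diagonal $D\succeq0$,
\[
\|(I+HD)^{-1}HD\|_\infty\le2,\qquad\|(I+HD)^{-1}\|_\infty\le3.
\]
\end{theorem}

\begin{theorem}\label{T6}
Let the nodes satisfy \eqref{ass}, let $p\ge L$, and let $\|h\|_\infty\le2^p$. In $Np^{O(1)}$ bit operations, Algorithm \ref{A2} finds a pivot which is $K$-balanced at $\tau$. Here $K=2^{c_0L}$ for an absolute integer constant $c_0$. The algorithm needs $h$ only to absolute accuracy $1$. At the same cost, the values of $f$, $f'$ and $(1/f)'$ in \eqref{gen} can be computed with relative error $2^{-p}$.
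\end{theorem}

The bound $K$ depends on neither the weights nor the shift.

\section{Final algorithm}

One shift resolves only the singular values near it, and the spectrum may occupy $n$ different scales. To share the work among them, we make the matrix smaller as the range of singular values narrows.

In this section $C$ is square. A \emph{triple} $(M,C,W)$ consists of a Cauchy matrix and two Hermitian positive definite matrices. Its \emph{values} are the singular values of $M^{1/2}CW^{1/2}$, in decreasing order. It is \emph{$\kappa$-bounded} if the spectra of $M$ and $W$ lie in $[\kappa^{-2},\kappa^2]$. Given a pivot, put
\[
Z_1=\begin{bmatrix}I\\P\end{bmatrix},\qquad Z_2=\begin{bmatrix}I&Q\end{bmatrix},\qquad
Y_1=\begin{bmatrix}-P&I\end{bmatrix},\qquad Y_2=\begin{bmatrix}-Q\\I\end{bmatrix}.
\]
The \emph{upper} and \emph{lower} triples, of orders $k$ and $n-k$, are
\begin{equation}\label{split}
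\big(Z_1^*MZ_1,\ C_{11},\ Z_2WZ_2^*\big),\qquad
\big((Y_1M^{-1}Y_1^*)^{-1},\ S,\ (Y_2^*W^{-1}Y_2)^{-1}\big).
\end{equation}
Their nodes are among the original ones, so the separation never deteriorates.

\begin{theorem}\label{T7}
Let $(M,C,W)$ be $\kappa$-bounded, let the pivot be $K$-balanced for $C$ at $\tau$, and let $\Theta\ge\kappa^2K$. Then both triples \eqref{split} are $\kappa(1+K)$-bounded. The values $\nu_i$, $\nu_i^+$ and $\nu_i^-$ of the given, upper and lower triples satisfy
\begin{align*}
\nu_i,\ \nu_i^+&\ge\tau/\Theta,& |\nu_i-\nu_i^+|&\le\Theta\tau,& &1\le i\le k,\\
\nu_{k+i},\ \nu_i^-&\le\Theta\tau,& |1/\nu_{k+i}-1/\nu_i^-|&\le\Theta/\tau,& &1\le i\le n-k.
\end{align*}
\end{theorem}

So the upper triple preserves the values far above $\tau$ with high relative accuracy, and the lower triple preserves those far below $\tau$. Values near $\tau$ may be distorted. For this reason the subproblems will overlap.

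By \eqref{ass} and the formula for the inverse in Theorem \ref{T3}, we can fix an integer $d=O(L)$ such that $|\log_2\sigma_j|\le2^{d-1}$ for all $j$. Set
\begin{equation}\label{par}
\kappa=(1+K)^{2d},\qquad\Theta=\kappa^2K,\qquad\Delta=(1+\Theta^2)^{2d},
\end{equation}
and let $\Omega$ be the least power of two with $\Omega\ge64d\,\Theta\Delta/\eps$. Then $\log\Omega=O(L^3)$.

\begin{algo}[\emph{csvd}: all singular values]\label{A3}
A call receives a triple, an interval $[s,s']$ and an offset $o$. The $i$-th value of the triple stands for $\sigma_{o+i}$. The first call has the triple $(I,C,I)$, the interval $[\Omega^{-2^{d-1}},\Omega^{2^{d-1}}]$ and $o=0$. Empty triples are dropped at once.
\begin{enumerate}
\item If $s'=\Omega s$, compute all values of the triple with relative error $\eps/4$. Whenever the $i$-th computed value lies in $[s/2,2s']$, report it as $\tilde\sigma_{o+i}$.
\item Otherwise do the following for both $[t,t']=[s,\sqrt{ss'}]$ and $[t,t']=[\sqrt{ss'},s']$, starting each time from the given triple.
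\begin{enumerate}
\item Find a balanced pivot at $t/\Omega$, and pass to the upper triple.
\item For the new triple, find a balanced pivot at $t'\Omega$, say of size $k$, and pass to the lower triple.
\item Call the algorithm with this triple, the interval $[t,t']$ and the offset $o+k$.
\end{enumerate}
\end{enumerate}
If an index is reported more than once, keep any one of the reports.
\end{algo}

The Cauchy matrices are stored by their nodes and floating-point weights. The matrices $M$ and $W$ are stored hierarchically and are truncated after every split. The proof of Theorem \ref{T1} shows that the triples at any one depth have total order at most $6n$, and that rank $L^{O(1)}$ is enough throughout.

\section{Examples}

The two examples are analytic. We report no numerical experiments.

\begin{example}
This example shows why $M$ and $W$ are needed. Take unit weights, $x=(1,1+t)$ and $y=-x$, with $t>0$ small. Pivoting on the first row and column gives
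\[
C_{11}=\frac12,\qquad P=Q=\frac2{2+t},\qquad S=\frac{t^2}{2(1+t)(2+t)^2}.
\]
As $t\to0$ we have $\sigma_1\to1$ and $\sigma_2\sim t^2/16$. The blocks $C_{11}$ and $S$ thus miss the singular values by a factor tending to $2$, although the ratio $\sigma_1/\sigma_2$ grows without bound. The triples \eqref{split} have the values $(1+P^2)/2$ and $S/(1+P^2)$, and both have relative error $O(t^2)$.
\end{example}

\begin{example}
The Hilbert matrix $[1/(i+j-1)]$ has unit weights and $x_i=-y_i=i-\frac12$. Its condition number grows exponentially with $n$, but \eqref{ass} holds with $L=O(\log n)$. Theorem \ref{T1} gives all its eigenvalues with relative error $2^{-b}$ in $n(b+\log n)^{O(1)}$ bit operations.
\end{example}

\section{Applications}

In this section $L$ may be replaced by a constant multiple of itself, which does not change the meaning of $\Ot$.

\subsection{Positive definite Cauchy matrices}

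Let $A=[a_ia_j/(x_i+x_j)]$, with real weights and positive $x_i$. Then $A$ is positive definite and $XA+AX=aa^T$, where $X=\diag(x_i)$. Compress this equation to the span of two orthonormal eigenvectors, with eigenvalues $\lambda$ and $\lambda(1+t)$. If $X_2$ is the compression of $X$ and $T=\diag(0,t)$, it follows that $2X_2+X_2T+TX_2$ is singular. Hence $|t|\ge\min x_i/\max x_i$. The relative gaps are therefore at least $2^{-O(L)}$, and Theorems \ref{T1} and \ref{T2} give the following.

\begin{corollary}
If $A$ satisfies \eqref{ass} with $y_j=-x_j$, then all its eigenvalues can be computed with relative error $\eps$ in $\Ot(n)$ bit operations. Each unit eigenvector can be computed with error $\eps$ in $\Ot(n)$ bit operations.
\end{corollary}

\subsection{Vandermonde, Hankel and Toeplitz matrices}

Let $\mathcal V=[a_ix_i^k]$, where $1\le i\le m$ and $0\le k<n$, and either dimension may be the larger one. We use the Fourier transform to pass to a Cauchy matrix, as in \cite{Dem}.

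Consider the angles $0$, $\pi$, and $n\arg x_i$ for the unimodular $x_i$. By sorting them, find an angle $\varphi$ whose distance from each, modulo $2\pi$, is at least $1/(m+2)$. Let $y_1,\dots,y_n$ be the $n$-th roots of $\omega=e^{\mathrm i\varphi}$. The matrix $\mathcal F=[y_j^{-k}/\sqrt n]_{k,j}$ is unitary, and
\[
(\mathcal V\mathcal F)_{ij}=\frac{a_i(x_i^n/\omega-1)\cdot y_j/\sqrt n}{x_i-y_j}.
\]
By the choice of $\varphi$, we have $|x_i-y_j|\ge c/(mn)$ and $|x_i^n-\omega|\ge(c/m)\max\{1,|x_i|^n\}$ for an absolute $c>0$. So the new weights can be computed with high relative accuracy, and \eqref{ass} holds with $O(L)$ in place of $L$. Right singular vectors are transformed back by a fast Fourier transform.

\begin{corollary}
Let $m+n\le2^L$, let the $x_i$ be real or unimodular, and let the $x_i$ and $a_i$ satisfy the bounds in \eqref{ass}. Then all nonzero singular values of $\mathcal V$ can be computed with relative error $\eps$ in $\Ot(m+n)$ bit operations. Each pair of singular vectors, in the sense of Theorem \ref{T2}, has the same cost. So does the computation, with relative error $\eps$, of all nonzero eigenvalues of the moment matrix
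\[
\mathcal V^*\mathcal V=\Big[\sum_i|a_i|^2\,\bar x_i^{\,k}x_i^{\,l}\Big]_{k,l=0}^{n-1}.
\]
\end{corollary}

The moment matrix is Hankel if all $x_i$ are real, and Toeplitz if all are unimodular. The input consists of the nodes and weights, and we make no such claim when only the moments are given.

\subsection{Invariant subspaces of arrowhead matrices}

Consider a real symmetric arrowhead matrix of order $n\le2^L$, with poles $d_1,\dots,d_{n-1}$, border entries $\zeta_i$ and corner entry $\alpha$. Its eigenvalues $\lambda_j$ solve $\alpha-\lambda=\sum_i\zeta_i^2/(d_i-\lambda)$. Its unit eigenvectors $v_j$ have the components (see \cite{JSB})
\[
(v_j)_i=\frac{\zeta_ic_j}{d_i-\lambda_j}\quad(i<n),\qquad
c_j=\Big(1+\sum_i\frac{\zeta_i^2}{(d_i-\lambda_j)^2}\Big)^{-1/2}.
\]
Suppose that all entries are at most $2^L$ in modulus, and that all $|\zeta_i|$ and all distances between poles are at least $2^{-L}$. If $d_i$ is the pole nearest to $\lambda_j$, the equation for $\lambda_j$ gives $\zeta_i^2/|d_i-\lambda_j|\le2^{O(L)}$. With interlacing, this shows that all poles and eigenvalues are $2^{-O(L)}$ apart. The simultaneous bisection in the proof of Theorem \ref{T4}(e) supplies $L^{O(1)}$ digits of all $\lambda_j$ and $c_j$ in $\Ot(n)$ operations. Theorem \ref{T1} then applies to the block $[(v_j)_i]_{i\in\mathcal I,\,j\in\mathcal J}$.

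\begin{corollary}
Under these assumptions, let $\mathcal I\subset\{1,\dots,n-1\}$ and $\mathcal J\subset\{1,\dots,n\}$ be nonempty. The cosines of all principal angles between $\operatorname{span}\{e_i:i\in\mathcal I\}$ and $\operatorname{span}\{v_j:j\in\mathcal J\}$ can be computed with relative error $\eps$ in $\Ot(n)$ bit operations.
\end{corollary}

\appendix
\section{Proofs}

We prove Theorems \ref{T3}--\ref{T7} first, and then Theorems \ref{T1} and \ref{T2}.

\subsection*{Proof of Theorem \ref{T3}.}

Fix $i'\in\mathcal I$. The function $r(z)=\alpha_{i'}f(z)/(z-x_{i'})$ vanishes at infinity, and its only poles are simple poles at $y_{j'}$, $j'\in\mathcal J$. Taking residues gives
\[
r(z)=\sum_{j'\in\mathcal J}\frac{b_{j'}v_{j'}}{z-y_{j'}},\qquad v_{j'}=\frac{\beta_{j'}\alpha_{i'}}{y_{j'}-x_{i'}}.
\]
For $i\in\mathcal I$, the number $a_ir(x_i)$ is $1$ if $i=i'$ and $0$ otherwise. Thus $C_{11}v=e_{i'}$, which proves invertibility and the formula for $C_{11}^{-1}$. For $i\notin\mathcal I$ we get $P_{ii'}=a_ir(x_i)$, as claimed. Transposition gives the formula for $Q$.

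For $j\notin\mathcal J$, the function $(1-f(z)/f(y_j))/(z-y_j)$ is also a linear combination of the $1/(z-y_{j'})$. It agrees with $1/(z-y_j)$ at the selected row nodes. Hence $(PC_{12})_{ij}$ is $a_ib_j$ times its value at $x_i$. Subtracting this from $C_{ij}$ gives $S_{ij}$. \qed

\subsection*{Proof of Theorem \ref{T4}.}

(a) Consider two sibling clusters. Let $\mathcal E$ consist of $1$, $-1$ and the last node of the first cluster. If $z$ lies in one cluster and $w$ in the other, then
\begin{equation}\label{whit}
|z-w|\ge\dist(z,\mathcal E)/\sqrt2.
\end{equation}
Indeed, if both are listed as real or both as unimodular, the segment or the shorter arc between them meets $\mathcal E$. If $z$ is real and $|w|=1$, then $|z-w|\ge\big||z|-1\big|$. If $|z|=1$ and $w$ is real, then $|z-w|\ge|\operatorname{Im}z|\ge\dist(z,\{\pm1\})/\sqrt2$.

Group the row nodes of a block by the integer $k$ with $2^k\le\dist(z,\mathcal E)<2^{k+1}$, and then by the squares of a grid of side $2^k/8$. The at most three nodes within $2^{-L-2}$ of $\mathcal E$ form groups of their own. There are $O(L)$ groups. Choose a node $c$ in each. By \eqref{whit}, $|z-c|\le|c-w|/4$ for every $z$ in the group and every column node $w$. Only the ratio $1/2$ is needed, so approximate comparisons suffice for the grouping.

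Now expand $\psi(z-w)$ in powers of $(z-c)/(c-w)$. With $O(p)$ terms and $O(p)$ digits, each entry has error at most $2^{-p}/N$. The block has rank $O(Lp)$, and each label occurs in $O(L)$ blocks.

(b) For sums we concatenate factors, and we multiply by a vector block by block. For siblings $t_1,t_2$,
\[
(AB)_{t_1t_2}=A_{t_1t_1}B_{t_1t_2}+A_{t_1t_2}B_{t_2t_2}+\sum_uA_{t_1u}B_{ut_2},
\]
where $u$ runs over the siblings of their common ancestors. Each of the at most $L+2$ terms has rank at most $p$. The first two need $O(p)$ products with vectors. The others need inner products of stored factors, which are computed once for each $u$. Entries with equal labels are obtained in the same way.

(c) Work upwards in the tree. The principal block of a cluster is $A_t=D+XY^*$, where $D$ is the direct sum of the principal blocks of its children and $X,Y$ have at most $2p$ columns. Then
\[
A_t^{-1}=D^{-1}-D^{-1}X(I+Y^*D^{-1}X)^{-1}Y^*D^{-1}.
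\]
We have $\|D^{-1}\|,\|A_t^{-1}\|\le2^p$, and $(I+Y^*D^{-1}X)^{-1}=I-Y^*A_t^{-1}X$. So every operand has norm $2^{O(p)}$, and one level amplifies errors by at most $2^{O(p)}$. Thus $O(pL)$ digits suffice. We restrict the correction to each stored block inside the cluster, which adds at most $2p$ to the ranks per level.

(d) Every stored block has $(r+1)$-st singular value at most $e$. Orthogonalize its factors in exact rational arithmetic, compute an approximate SVD of the core of order at most $p$, truncate to rank $r$, and round. The cost is $p^{O(1)}$ per row and column, and the error is at most $e+\eta/(2L)$. The blocks of one level occupy disjoint rows and disjoint columns, so the same bound holds for the whole level. Sum over the levels, and round the directly stored entries within $\eta/2$.

(e) The identity $uv^*+vu^*=\frac12(u+v)(u+v)^*-\frac12(u-v)(u-v)^*$ writes $A$ as a real diagonal matrix plus terms $\pm ww^*$. Each cluster supports at most $2p$ terms of its own. We absorb the terms one at a time, from the bottom of the tree upwards. A step diagonalizes $D\pm ww^*$ on one cluster, where $D$ is the current diagonal. It then transforms the parts in this cluster of the $O(pL)$ remaining vectors which meet it. These vectors belong to the cluster or to its ancestors, so each remains supported on its own cluster.

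By negating if necessary, consider $D+ww^*$. Fix a tolerance $\mu=2^{-cp}$ with $c$ a large constant. A perturbation of norm $2^{O(p)}\mu$ makes the diagonal entries $d_i$ at least $\mu$ apart and all $|w_i|\ge\mu$. Let $T=1+\|D\|+\|w\|^2=2^{O(p)}$. The eigenvalues are the zeros of
\[
\phi(\lambda)=1+\sum_i\frac{|w_i|^2}{d_i-\lambda}.
\]
There is one in each gap between poles, and one at most $T$ above the largest pole. If $d_i$ is nearest to the zero $\lambda$, then $|w_i|^2/|d_i-\lambda|\le1+2T/\mu$. Hence $|d_i-\lambda|\ge\mu^3/(3T)$.

Remove these neighbourhoods of the poles and bisect in all the intervals simultaneously. Each round is one application of (a) and (b), with $L$ replaced by $O(p)$, to real nodes which are $2^{-O(p)}$ apart. On the intervals, $\phi'\ge\mu^2/(3T)^2$. So an evaluation with sufficiently small error $2^{-O(p)}$ either decides the sign or shows that the trial point is already accurate enough. After $O(p)$ rounds the zeros are known within any prescribed $2^{-O(p)}$.

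The eigenvectors are the normalized vectors $(D-\lambda I)^{-1}w$. Their norms, and products of the eigenvector matrix or its adjoint with a vector, again follow from (a) and (b). All denominators are at least $2^{-O(p)}$, so these products can be computed within $\mu$.

Each step is therefore an exact unitary similarity combined with a Hermitian perturbation of norm $2^{O(p)}\mu$, with a constant independent of $c$. The perturbations add up to at most $2^{-p}$ when $c$ is large. Let $\hat V$ be the product of the exact unitary factors. A column of $\hat V$ is found by applying the factors to a coordinate vector. The total cost is $p^{O(1)}$ times the sum of the cluster sizes. \qed

\subsection*{Proof of Theorem \ref{T5}.}

Since $\diag(s_l)$ is orthogonal and commutes with $D$, it suffices to treat $G$ in place of $H$.

A signed measure of finite energy with compact support in the open unit disc has nonnegative logarithmic energy \cite[Chapter I]{Lan}. After scaling, the same holds for the kernel $g_0-\log|z-w|$ in the disc $|z|<e^{g_0}$. Spread real charges $q_l$ uniformly on the circles of radius $\delta/2$ about the nodes. By the mean value property, their energy is $q^TGq-\log(2N)\|q\|^2$. As $N\ge2$, this gives $G\succeq I$. In particular, $I+GD$ is invertible.

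Let $b$ be real, let $(I+GD)v=b$, and put $q=Dv$ and $u=Gq=b-v$. We must show $\|u\|_\infty\le2\|b\|_\infty$. Since $G\succeq I$, we have $\|q\|_1\le N\|u\|_\infty$. The potential
\[
\mathcal U(z)=\sum_lq_l\big(g_0-\log\max\{|z-z_l|,\rho\}\big)
\]
satisfies $\mathcal U(z_l)=u_l$. On the disc $|z-z_l|\le\rho$,
\[
|\mathcal U(z)-u_l|\le\frac{2\rho}{\delta}\|q\|_1\le\frac12\|u\|_\infty.
\]
On the circle $|z|=e^{g_0}$ we also have $|\mathcal U(z)|\le\frac12\|u\|_\infty$, because $|z_l|e^{-g_0}\le\rho/\delta$.

The function $\mathcal U$ is continuous, and it is subharmonic outside the small discs with $q_l>0$. If $q_l>0$, then $v_l>0$, and so $u_l<b_l$. The maximum principle in the large disc now gives $u_l\le\|b\|_\infty+\frac12\|u\|_\infty$ for every $l$. Applying this to $-b$ as well proves the first inequality. The second follows from $v=b-u$. \qed

\subsection*{Proof of Theorem \ref{T6}.}

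In this proof, norms of vectors are maximum norms unless marked otherwise. Note that $\|H\|_\infty\le2Ng_0$.

\emph{Newton steps.} By Brouwer's theorem, \eqref{eq} has a solution $\xi(t)$. For any $\xi$,
\[
\Phi_t(\xi)=(I+tH\bar D)(\xi-\xi(t)),
\]
where the diagonal matrix $\bar D\succ0$ contains the secant slopes of $\chi$. Theorem \ref{T5} gives
\begin{equation}\label{res}
\|\xi-\xi(t)\|\le3\|\Phi_t(\xi)\|.
\end{equation}
With $D=\diag(\chi'(\xi_l))$, the Newton iterate $\xi^+$ satisfies
\[
\xi^+-\xi(t)=(I+tHD)^{-1}tHD\,(I-D^{-1}\bar D)(\xi-\xi(t)).
\]
Put $\omega=\|\xi-\xi(t)\|$. The inequality $|\chi''|\le\chi'$, used for Newton's method in \cite{Bach}, implies $\|I-D^{-1}\bar D\|_\infty\le e^\omega-1$. By Theorem \ref{T5},
\begin{equation}\label{newt}
\|\xi^+-\xi(t)\|\le2(e^\omega-1)\,\omega.
\end{equation}

\emph{Continuation.} We claim that step 2 maintains $\omega\le0.03$. Initially $\|\xi(t)\|\le3Ng_0t\le0.03$. For $t'=(1+\theta)t\le1$ and $\zeta=\xi(t)$,
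\[
\Phi_{t'}(\Pi(\zeta))=\Pi(\zeta)-(1+\theta)\zeta+t'H\big(\chi(\Pi(\zeta))-\chi(\zeta)\big).
\]
The norm of this vector is at most $\theta\ell+2Ng_0e^{-\ell}\le0.02$. By \eqref{res}, $\Pi(\zeta)$ is within $0.06$ of $\xi(t')$. As $\Pi$ is $(1+\theta)$-Lipschitz, the predicted iterate is within $0.1$ of $\xi(t')$. By \eqref{newt}, the Newton step reduces the error to less than $0.022$. This proves the claim, with room for a numerical error of $0.005$ per step.

Since $g_0=2^{O(p)}$, there are $O(p^2)$ such steps. By \eqref{newt}, step 3 reduces the error to $1/(4N)$ if each of its steps is computed within $1/(100N)$. Every Newton system is solved through
\[
(I+tHD)^{-1}=I-tHD^{1/2}\big(I+tD^{1/2}HD^{1/2}\big)^{-1}D^{1/2}.
\]
The inverted matrix is $\succeq I$, and all operands have norm $2^{O(p)}$. Absolute accuracy $2^{-O(p)}$ therefore suffices, also for $D^{1/2}$. By Theorem \ref{T4}, a step costs $Np^{O(1)}$.

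\emph{Total charge.} Now let $\xi=\xi(1)$, $q_l=s_l\chi(\xi_l)$ and $c=g_0\sum_lq_l$. Equation \eqref{eq} reads
\begin{equation}\label{pot}
\xi_l=h_l-s_lc-s_l(G^0q)_l.
\end{equation}
If $\sum_lq_l>1/8$, the choice of $g_0$ gives $\xi_l<-\log8N$ at every row node. The positive charges then sum to less than $1/8$, a contradiction. The column nodes exclude $\sum_lq_l<-1/8$ in the same way.

\emph{Rounding.} Step 4, with $\chi$ evaluated in $[0,1]$ to within $1/(16N)$, gives $\|\tilde q-q\|_1\le1/4$. Hence $|\sum_l\tilde q_l|\le3/8$ and $\sum_l\hat q_l=0$. Also $\hat q_l\in\{0,s_l\}$, so $|\mathcal I|=|\mathcal J|$. Moreover, $\hat q_l=\tilde q_l$ whenever $\tilde q_l$ is an integer. Thus $\xi_l\ge-O(L)$ at selected nodes, and $\xi_l\le O(L)$ at the others.

All partial sums of $\hat q-q$ are at most $3/4$ in modulus. A row of $G^0$ has at most two monotone runs along the real nodes and three along the circle, and its entries are bounded by $g=O(L)$. Summation by parts gives $\|G^0(\hat q-q)\|=O(L)$. Define
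\[
\phi_l=h_l+s_l\sum_{k\ne l}\hat q_k\log|z_l-z_k|.
\]
By \eqref{pot}, $\phi_l=\xi_l+s_lc+O(L)$. This remains true if the algorithm was run with an approximation to $h$ of accuracy $1$.

Apply \eqref{gen} to $C/\tau$, with weights $a_i/\sqrt\tau$ and $b_j/\sqrt\tau$. The new weight at $z_l$ has modulus $e^{-\phi_l}$ if $z_l$ is selected, and $e^{\phi_l}$ otherwise. Consequently
\begin{align*}
\log|\alpha_i|,\ \log|\beta_{j'}|&\le c+O(L)&&(i\notin\mathcal I,\ j'\in\mathcal J),\\
\log|\alpha_{i'}|,\ \log|\beta_j|&\le-c+O(L)&&(i'\in\mathcal I,\ j\notin\mathcal J).
\end{align*}
Each numerator in Theorem \ref{T3} has one factor from each line, and each denominator has modulus at least $2^{-L}$. This proves \eqref{bal} with $K=2^{O(L)}$.

Finally, the required values of $f$, $f'$ and $(1/f)'$ are $\exp(\pm\sum_{k\ne l}\hat q_k\log(z_l-z_k))$. Theorem \ref{T4} gives all the sums with small absolute error. The branches do not matter, because the $\hat q_k$ are integers. \qed

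\subsection*{Proof of Theorem \ref{T7}.}

The singular values of $Z_1,Z_2,Y_1,Y_2$ lie in $[1,1+K]$. Hence the two positive definite matrices of the upper triple have spectra in $[\kappa^{-2},\kappa^2(1+K)^2]$. Those of the lower triple have spectra in $[\kappa^{-2}(1+K)^{-2},\kappa^2]$. This proves the first assertion. With \eqref{bal}, it also gives $\nu_i^+\ge\tau/\Theta$ and $\nu_i^-\le\Theta\tau$.

Block elimination gives
\[
C=Z_1C_{11}Z_2+\diag(0,S),\qquad C^{-1}=Y_2S^{-1}Y_1+\diag(C_{11}^{-1},0).
\]
By the first identity, $A=M^{1/2}CW^{1/2}$ is within $\kappa^2K\tau$ of $(M^{1/2}Z_1)C_{11}(Z_2W^{1/2})$. Polar decompositions of the outer factors show that this matrix has the singular values $\nu_1^+,\dots,\nu_k^+$ and $n-k$ zeros. Weyl's inequality, $|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|$, gives $|\nu_i-\nu_i^+|\le\Theta\tau$ and $\nu_{k+i}\le\Theta\tau$.

By the second identity, $A^{-1}$ is within $\kappa^2K/\tau$ of $(W^{-1/2}Y_2)S^{-1}(Y_1M^{-1/2})$. This matrix has the singular values $1/\nu_i^-$ and $k$ zeros. Weyl's inequality gives the two remaining bounds. \qed

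\subsection*{Proof of Theorem \ref{T1}.}

\emph{Reduction to a square matrix.} Theorem \ref{T3}, applied to any $n\times n$ block, gives $\sigma_n\ge2^{-2^{O(L)}}$. If $m>n$, append $m-n$ columns with the nodes $2^L+1,2^L+2,\dots$ and weights $2^{-2^{cL}}$. For a large constant $c$, they change the first $n$ singular values by less than $\eps\sigma_n/4$. After replacing $L$ by a constant multiple, we may assume that $C$ is square and run Algorithm \ref{A3}.

We first study the exact triples defined by the pivots which the algorithm selects. Then we show that they can be stored accurately.

\emph{Accuracy.} The recursion has depth $d$, so a path contains at most $2d$ splits. By Theorem \ref{T7}, all triples are $\kappa$-bounded, with $\kappa$ from \eqref{par}. Follow an index $j$ along a path for as long as it is retained. Its successive values form a chain which starts at $\sigma_j$. Let $\nu\le\nu'$ be the smaller and the larger of two consecutive members. Theorem \ref{T7} gives
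\begin{equation}\label{ratio}
\frac{\nu'}{\nu}\le1+\frac{\Theta\tau}{\nu}\quad\text{(upper triple)},\qquad
\frac{\nu'}{\nu}\le1+\frac{\Theta\nu'}{\tau}\quad\text{(lower triple)},
\end{equation}
and both bounds are at most $1+\Theta^2$. So any two members of the chain differ by a factor of at most $\Delta$.

Consider the path to a final interval $[s,s']$. On it, upper triples are taken at shifts $\tau\le s/\Omega$, and lower triples at shifts $\tau\ge s'\Omega$. An index discarded on this path has, at that moment, a value at most $\Theta s/\Omega$ or at least $s'\Omega/\Theta$. Since $\Omega>\Theta\Delta$, no index with $\sigma_j\in[s,s']$ is discarded.

Suppose that $j$ survives and that some member of its chain lies in $[s/4,4s']$. Then all members lie in $[s/(4\Delta),4\Delta s']$. Each ratio in \eqref{ratio} is now at most $1+4\Theta\Delta/\Omega\le1+\eps/(16d)$. So the last member is within a factor $e^{\eps/8}$ of $\sigma_j$, and its computed approximation satisfies \eqref{rel}.

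This applies to every reported index, because the last member of its chain lies in $[s/4,4s']$. It also applies when $\sigma_j\in[s,s']$, and then the computed value lies in $[s/2,2s']$ and is reported. Hence every index is reported, and every report is accurate.

\emph{Total size.} Let $j$ be retained in a call, other than the first, with interval $[s,s']$. By Theorem \ref{T7} for the last two splits, its chain has a member at least $s/(\Omega\Theta)$ and a member at most $s'\Omega\Theta$. Therefore
\begin{equation}\label{range}
s/\Omega^2\le\sigma_j\le s'\Omega^2.
\end{equation}
The intervals at one depth have disjoint interiors and satisfy $s'/s\ge\Omega$. So \eqref{range} holds for at most six of them, and the triples at that depth have total order at most $6n$. It remains to carry out a call of order $n'$, apart from its recursive calls, in $\Ot(n')$ operations.

\emph{Step 1.} By \eqref{range}, the values of a final triple $(M,C',W)$ lie in $[s\Omega^{-3},s\Omega^4]$. Thus $A=C'/s$ has norm at most $\kappa^2\Omega^4$, and Theorem \ref{T4}(a) applies to it. To approximate $W^{1/2}$, use
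\[
\sqrt w=\frac2\pi\int_{-\infty}^{\infty}\frac{we^t}{w+e^{2t}}\,dt
=\frac{\sqrt w}{\pi}\int_{-\infty}^\infty\operatorname{sech}\big(t-\tfrac12\log w\big)\,dt.
\]
By Poisson summation, the trapezoidal rule with step $1/b$, $b\ge1$, has relative error $O(e^{-\pi^2b})$. Take $b=O(L)$ and keep the terms with $|t|\le\log\kappa+O(L)$. This gives a sum $\varrho(w)$ of $O(L^3)$ terms with $|\varrho(w)/\sqrt w-1|\le\eps/16$ on $[\kappa^{-2},\kappa^2]$.

Since $\|W^{-1/2}\varrho(W)-I\|\le\eps/16$, the square roots of the eigenvalues of
\[
\varrho(W)A^*MA\,\varrho(W),
\]
multiplied by $s$, give the values of the triple with relative error $\eps/16$. It suffices to find these eigenvalues within $\eps\Omega^{-6}/16$. Theorem \ref{T4} does so in $\Ot(n')$ operations, provided that $M$ and $W$ are stored as $L^{O(1)}$-small matrices with error at most $\eta_0$, and the weights have relative error at most $\eta_0$. Here $\eta_0=2^{-L^{O(1)}}$ is determined by $\eps$, $\kappa$ and $\Omega$ alone.

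\emph{Step 2.} A split either keeps a weight or multiplies it by a value of $f$ or $1/f$. Relative errors in the weights therefore only add along a path. The logarithms of all weights and shifts stay below $2^{O(L)}$ in modulus. By Theorem \ref{T6}, we find pivots which are $K$-balanced for the exact Cauchy matrices, and the new weights to any relative accuracy $2^{-L^{O(1)}}$, in $\Ot(n')$ operations.

We treat $M$, as $W$ is handled in the same way. By \eqref{split}, $M$ arises from $I$ through at most $2d$ maps
\[
(M,P)\mapsto Z_1^*MZ_1\qquad\text{or}\qquad(M,P)\mapsto(Y_1M^{-1}Y_1^*)^{-1}.
\]
All the norms and inverse norms involved are $2^{O(L^2)}$. So there is $\Gamma=2^{O(L^2)}$ such that each map is $\Gamma$-Lipschitz within distance $1/\Gamma$ of its exact arguments.

Let $\eta$ be small. Replace every $P$ on the path by a hierarchical approximation with error $\eta(2\Gamma)^{-2d}$, from Theorem \ref{T4}(a), and apply the maps exactly. The result is within $\eta$ of $M$. The identity blocks in $Z_1$ and $Y_1$ join equal labels and have cut rank zero. Hence each map raises the cut rank by at most twice the cut rank of the approximation to $P$. It follows that every exact $M$ is within $\eta$ of a matrix of cut rank at most
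\[
r=(L+\log(1/\eta))^{O(1)}.
\]

The algorithm evaluates each map within $\eta$, on the stored $M$ and on an approximation to $P$ with error $\eta$. It uses a fixed number of operations from Theorem \ref{T4}(a)--(c), and then truncates to rank $r$ by (d). If the stored matrix had error $e$, the error before truncation is at most $e'=\Gamma(e+\eta)+\eta$. After truncation it is at most $e'+L(e'+\eta)+\eta$. So all errors along a path are at most $2^{O(L^3)}\eta$.

Choose $\eta=2^{-L^{O(1)}}$ so that this is below both $\eta_0$ and $1/(2\Gamma)$. Every truncation resets the rank and the number of digits to the same bounds $L^{O(1)}$. Thus every split costs $\Ot(n')$. Summing over the $d+1=O(L)$ depths proves the theorem. \qed

\subsection*{Proof of Theorem \ref{T2}.}

Let $\eta=c\eps/n$ for a small absolute constant $c>0$. By Theorem \ref{T1}, with a larger $L$, compute all $\tilde\sigma_j$ with relative error $\eta$. Sorting them preserves this bound. Break the sorted list into groups wherever $\tilde\sigma_j\ge(1+1/n)\tilde\sigma_{j+1}$.

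Fix a group, let $\Sigma_g$ be the diagonal matrix of its $\tilde\sigma_j$, and let $\tau$ be the largest of them. Since $(1+1/n)^n<e$, we have $\sigma_j/\tau\in[1/3,2]$ in the group. The corresponding eigenvalues of the matrix $R$ in \eqref{R} are at least $1/5$. They are separated from the other eigenvalues by at least a constant multiple of $1/n$.

By Theorems \ref{T6} and \ref{T4}, we can form $R$ and $CR/\tau$ within $\eta/2$, and obtain $\Lambda$ and a unitary $\hat V$ with $\|R-\hat V\Lambda\hat V^*\|\le\eta$, in $\Ot(N)$ operations. Order $\Lambda$ increasingly, and let $\hat V_g$ consist of the columns whose indices lie in the group.

We use the $\sin\Theta$ theorem \cite{DK}: if consecutive eigenvalues of a Hermitian matrix are separated from the others by $\gamma$, a Hermitian perturbation of norm $\eta\le\gamma/4$ changes their spectral projector by $O(\eta/\gamma)$. Hence the exact invariant subspace of the group has an orthonormal basis $V_g$ with $\|V_g-\hat V_g\|=O(n\eta)$. By Weyl's inequality,
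\[
V_g^*RV_g=(I+\Sigma_g^2/\tau^2)^{-1}+O(n\eta).
\]
As the subspace is invariant, inversion gives $V_g^*C^*CV_g=\Sigma_g^2+O(n\eta)\tau^2$. Put $U_g=CV_g\Sigma_g^{-1}$. Then $U_g^*U_g=I+O(n\eta)$.

The matrices $V_g$ of different groups are exactly orthogonal to each other, and so are the matrices $U_g$. Assembling them gives a unitary $V$ and a matrix $U$ with $C=U\diag(\tilde\sigma_j)V^*$ and $\|U^*U-I\|=O(n\eta)\le\eps$.

We have $CV_g=(CR)V_g(V_g^*RV_g)^{-1}$ and $\|CR\|\le\tau/2$. Therefore the $j$-th column of $U$ is within $O(n\eta)$ of
\[
(1+\tilde\sigma_j^2/\tau^2)\,\tilde\sigma_j^{-1}CR\,\hat v_j,
\]
where $\hat v_j$ is the $j$-th column of $\hat V$. So Algorithm \ref{A1} returns both columns within $\eps$, at cost $\Ot(N)$. The groups, the shifts and the matrices $\hat V$ are determined by the input. Separate runs for different $j$ thus refer to the same $U$ and $V$.

Finally, the $j$-th eigenvalue of $R$ is separated from the others by at least a constant multiple of $\gamma_j$. If $\gamma_j>0$, then $\hat v_j$ is within $O(\eta/\gamma_j)$ of an exact unit right singular vector $v$. The corresponding left singular vector is $(1+\sigma_j^2/\tau^2)\sigma_j^{-1}CRv$. The $j$-th columns of $U$ and $V$ are therefore within $O(n\eta/\gamma_j)\le\eps/\gamma_j$ of this pair. \qed

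\end{document}
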